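# The convergence radius of preconditioned timestepping

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A regular zero of a smooth map $f$ on $\mathbb R^n$, $n\ge2$, can be found by integrating $\dot x=M(x)f(x)$, exactly or by the mixed Euler method. We study the largest ball on which this works for every preconditioner with $\mu[Mf']\le-1$ and $\|Mf'\|\le\kappa$ in the Euclidean norm. As $\kappa\to\infty$ its radius either is asymptotic to $(m\kappa)^{-1/k}$, with $m>0$ and an integer $k$ determined by the Newton vector field, or exceeds every negative power of $\kappa$. The law is the same for the ODE and for mixed Euler with arbitrary positive stepsizes of infinite sum. The known order $1/\kappa$ is generically exact for $n\ge3$. In the plane it is never exact, and the generic order is $\kappa^{-1/2}$.

## §1 Introduction

One way to solve a nonlinear system

$$f(x^*)=0 \tag{1.1}$$

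with Jacobian $J$ is to follow the solution of

$$\dot x=M(x)f(x),\qquad x(0)=x_0 \tag{1.2}$$

to a rest point. The choice $M=-J^{-1}$ gives Davidenko's equation. Kramer and Mattheij [7] admit any preconditioner for which the logarithmic norm $\mu[MJ]$ is at most $-\alpha<0$. They discretize (1.2) by the *mixed Euler method*

$$x_{i+1}=x_i+h_iM(x_i)f(x_{i+1}). \tag{1.3}$$

Their Property 2.5 shows that (1.2) converges from within a distance $\alpha/(C''C_M)$ of $x^*$, where $C''$ and $C_M$ bound $f''$ and $M$. In their §4 the stepsize of (1.3) becomes free on a ball whose radius is inversely proportional to the Lipschitz constant of $M$.

After rescaling time, the requirement on $M$ reads

$$\mu[M(x)J(x)]\le-1,\qquad \|M(x)J(x)\|\le\kappa . \tag{1.4}$$

Davidenko's choice has $\kappa=1$, and a crude preconditioner has large $\kappa$. We ask: *how large a convergence domain does (1.4) really guarantee?*

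The estimate of [7] gives a radius of order $1/\kappa$. It bounds the nonlinear term pointwise by the linear margin, as do the affine covariant theorems for Newton-like and inexact Newton methods (cf. [3], [11]). The global theory of generalized Newton flows in [8] places its condition on $JM$, which makes the residual decrease; (1.4) does not imply this. We know of no earlier improvement of the order $1/\kappa$ under (1.4).

A pointwise estimate overlooks that a trajectory can avoid $x^*$ for ever only by circulating around it, and that much of the nonlinear term cancels over a circuit. Let $f$ be $C^\infty$, $n\ge2$, and $J(x^*)$ nonsingular. We attach to $x^*$ an order $k\in\{1,2,\dots,\infty\}$ and, for finite $k$, a number $m>0$. For finite $k$ the guaranteed radius satisfies

$$R(\kappa)\sim(m\kappa)^{-1/k},\qquad\kappa\to\infty, \tag{1.5}$$

both for (1.2) and for (1.3) with arbitrary positive stepsizes of infinite sum. In the plane $k$ is never $1$, and

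$$R(\kappa)\sim\Big(\frac{8}{\kappa\,|\operatorname{curl}(J^{-1}\Delta f)(x^*)|}\Big)^{1/2} \tag{1.6}$$

whenever this curl is nonzero. Here $\Delta$ is the componentwise Laplacian.

Several ideas are borrowed. The link between nonintegrability of a Pfaffian form and closed curves on which it keeps one sign goes back to Carathéodory and Ville (cf. [6]). For $n=2$ the definition of $k$ is the focal value construction of Poincaré and Lyapunov (cf. [10]), applied to the rotated Newton field. The number $m^2/2$ is a Mañé critical value (cf. [2]). Whether fields like the Newton field are multiples of gradients is studied in information geometry (cf. [4], [5]). The contribution here is the exact law (1.5) and its validity for (1.3) at all stepsizes.

We define $k$ and $m$ in §2. In §3 we give a stability lemma that covers the ODE and its discretization together. The main theorem is proved in §4. In §5 we compute the constants, give a non-asymptotic bound for the ODE, and treat some examples.

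## §2 The order of a zero

Throughout, $n\ge2$, $f$ is $C^\infty$, $x^*=0$, and $J(0)$ is nonsingular. Norms are Euclidean, $\mu[A]=\max_{\|\xi\|=1}\langle A\xi,\xi\rangle$, $B_r$ is the closed ball of radius $r$ about $0$, and $S$ is the unit sphere. Fix $r_0>0$ such that $J$ is nonsingular on $B_{r_0}$ and

$$\|J(x)^{-1}J(z)-I\|\le\tfrac12,\qquad x,z\in B_{r_0}. \tag{2.1}$$

Put $N=J^{-1}f$ and $A=-MJ$. Then $N(x)=x+O(\|x\|^2)$, and (1.2) becomes $\dot x=-AN$.

The *general class* consists of all $C^1$ preconditioners satisfying (1.4) on $B_{r_0}$. The *symmetric class* consists of those for which $MJ$ is also symmetric. We treat both at once by setting

$$\varepsilon=\frac1\kappa\quad\text{(general class)},\qquad \varepsilon=\frac{2\sqrt\kappa}{1+\kappa}\quad\text{(symmetric class)}. \tag{2.2}$$

In either class

$$\langle A\xi,\xi\rangle\ge\|\xi\|^2,\qquad \langle A\xi,\xi\rangle\ge\varepsilon\|A\xi\|\,\|\xi\|. \tag{2.3}$$

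For symmetric $A$ the second inequality is Kantorovich's. It follows from $\langle(A-I)\xi,(\kappa I-A)\xi\rangle\ge0$, that is, $(1+\kappa)\langle A\xi,\xi\rangle\ge\|A\xi\|^2+\kappa\|\xi\|^2$.

For a smooth vector field $P$ define its largest circulation per unit length,

$$m(P)=\sup_\gamma\frac1{\ell(\gamma)}\oint_\gamma\langle P,dx\rangle . \tag{2.4}$$

Here $\gamma$ runs through the closed piecewise $C^1$ curves on $S$ of length $\ell(\gamma)>0$. Reversing $\gamma$ shows that $m(P)\ge0$. Write $P_T$ for the part of $P$ tangent to $S$, and $\nabla_S$ for the gradient on $S$. Part **a** of the next lemma is a case of the minimax formula of [2]; we include a proof.

### 2.5 Lemma

**a** $\;m(P)=\inf_{\varphi\in C^\infty(S)}\max_S\|P_T-\nabla_S\varphi\|$.

**b** If $m(P)>0$, the supremum in (2.4) may be restricted to smooth embedded curves.

**Proof**

**a** The inequality $\le$ holds because gradients have no circulation. For the converse, write $m=m(P)$ and fix $u_0\in S$. Let $\varphi_0(u)$ be the supremum of $\int_\gamma\langle P,dx\rangle-m\ell(\gamma)$ over paths on $S$ from $u_0$ to $u$. Closing the path by a shortest arc shows that $\varphi_0$ is finite. Appending a path $\gamma$ from $u$ to $v$, or its reverse, gives

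$$\Big|\varphi_0(v)-\varphi_0(u)-\int_\gamma\langle P,dx\rangle\Big|\le m\,\ell(\gamma).$$

Average $\varphi_0(Qu)$ over $Q\in SO(n)$ with a smooth probability density supported near $I$. The result $\varphi$ is smooth. It satisfies the same inequality with $P$ replaced by the average $\tilde P$ of $Q^TP(Qu)$. Taking short arcs for $\gamma$ yields $\|\tilde P_T-\nabla_S\varphi\|\le m$. Finally, $\tilde P\to P$ uniformly on $S$ as the support shrinks.

**b** Take a curve with positive quotient in (2.4) and replace it by a fine inscribed geodesic polygon. This changes the quotient arbitrarily little. After subdivision, the polygon is a closed walk in a finite embedded graph. It therefore splits into simple cycles and edges traversed back and forth. Circulation and length are additive, so one of the simple cycles has a quotient at least as large. Rounding its corners again changes the quotient arbitrarily little. □

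### 2.6 Lemma

Let $P$ be a homogeneous polynomial field of degree $k+1$. Then $m(P)=0$ if and only if $P=\nabla W+qx$ for homogeneous polynomials $W$ and $q$ of degrees $k+2$ and $k$.

**Proof**

Such a field has no circulation on $S$. Conversely, if $m(P)=0$, all circulations vanish, so $P_T=\nabla_S\varphi$ for a smooth $\varphi$. Taking the divergence on $S$ gives

$$\Delta_S\varphi=\|x\|^2\operatorname{div}P-(k+n)\langle P,x\rangle\quad\text{on }S.$$

The right-hand side is a sum of spherical harmonics of degrees $k+2,k,k-2,\dots$. Hence so is $\varphi$, after adding a constant. Thus $\varphi$ is the restriction of a homogeneous polynomial $W$ of degree $k+2$.

The field $Z=P-\nabla W$ is parallel to $x$, so $x_iZ_j=x_jZ_i$ for all $i,j$. It follows that $x_i$ divides $Z_i$ and that $Z=qx$ with $q$ a polynomial. □

We now try to make a multiple of $N$ into a gradient, one degree at a time. Consider representations

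$$\rho N=\nabla V+P+O(\|x\|^{k+2}),\qquad k\ge1, \tag{2.7}$$

where $\rho=1+O(\|x\|)$ and $V=\frac12\|x\|^2+O(\|x\|^3)$ are smooth, and $P$ is a homogeneous polynomial field of degree $k+1$.

For $k=1$ there is such a representation with $\rho=1$ and $V=\frac12\|x\|^2$. If (2.7) holds with $m(P)=0$, then by Lemma 2.6 the functions $\rho-q$ and $V+W$ give a representation for $k+1$.

### 2.8 Definition

The zero has *order* $k$ and *modulus* $m=m(P)$ if (2.7) holds with $m(P)>0$. It has *infinite order* if (2.7) can be achieved with $m(P)=0$ for every $k$.

By the construction above, one of these cases occurs. The proof of Theorem 4.1 works with any representation. It therefore also shows that the two cases exclude each other and that $k$ and $m$ are unique.

## §3 Stability for all stepsizes

Put $\tilde N(x,z)=J(x)^{-1}f(z)$. A mixed Euler step from $x$ to $z$ is a solution of

$$z-x+hA(x)\tilde N(x,z)=0. \tag{3.1}$$

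For $x\in B_{r_0}$ and $h\ge0$ there is at most one solution $z\in B_{r_0}$. To see this, note that $\|Q-I\|\le\frac12$ implies

$$\langle(I+hAQ)\xi,Q\xi\rangle\ge\tfrac12\|\xi\|^2,$$

so $I+hAQ$ is nonsingular. Apply this to the mean value $Q$ of $J(x)^{-1}J(\cdot)$ on the segment between two solutions. The same observation shows that the $z$-derivative of (3.1) is nonsingular on $B_{r_0}$. By the next iterate we always mean the solution in $B_{r_0}$.

We can now define the two radii, for either class of preconditioners.

- $R(\kappa)$ is the supremum of the $r\le r_0$ such that, for every $M$ in the class and every $x_0\in B_r$, the solution of (1.2) stays in $B_{r_0}$ and tends to $0$.
- $R_E(\kappa)$ is the supremum of the $r\le r_0$ such that, for every $M$ in the class, every $x_0\in B_r$ and all $h_i>0$ with $\sum h_i=\infty$, the iterates (1.3) exist and tend to $0$.

### 3.2 Lemma

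Let $U$ be $C^2$ near $0$, with $U(0)=0$, $\nabla U(0)=0$ and $U''(0)=I$. Let $\sigma$ be a scalar function, continuous at $0$, with $\sigma(0)=1$. Let $0<\eta<1$. Then there is $r_1>0$, independent of $M$ and $\varepsilon$, with the following property.

Suppose that $r\le r_1$, that $A$ satisfies (2.3), and that

$$\|\nabla U-\sigma N\|\le(1-\eta)\,\varepsilon\,\sigma\|N\|\quad\text{on }B_r. \tag{3.3}$$

If $\|x_0\|<(1-\eta)r$, then:

**a** The solution of (1.2) stays in $B_r$, and $U(x(t))\le e^{-\eta t}U(x_0)$.

**b** For all $h_i>0$ the iterates (1.3) exist in $B_r$, and $U(x_{i+1})\le U(x_i)/(1+\eta h_i)$.

Moreover $U\ge\frac14\|x\|^2$ on $B_{r_1}$. Thus (3.3) implies $R(\kappa),R_E(\kappa)\ge(1-\eta)r$.

**Proof**

Choose $L$ with $\|J(z)^{-1}J(x)-I\|\le L\|z-x\|$ on $B_{r_0}$. Take $r_1\le r_0$ so small that, for $x,z\in B_{r_1}$,

$$U''(z)\ge\tfrac12I,\qquad \sigma(z)>0,\qquad\sigma(z)\|\tilde N(x,z)\|^2\ge U(z),\qquad 8L\sigma(z)\|\tilde N(x,z)\|\le1,$$

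and such that $U(z)\le U(x)$ implies $(1-\eta)\|z\|\le\|x\|$. This is possible because $U(z)\sim\frac12\|z\|^2$ and $\|\tilde N(x,z)\|\sim\|z\|$ as $x,z\to0$. The set

$$K=\{z\in B_r:\ U(z)\le U(x_0)\}$$

is then compact and lies in the interior of $B_r$.

Define $G(\xi,s)=\langle\xi,s\rangle+(1-\eta)\varepsilon\|\xi\|\|s\|$. By (3.3) and (2.3),

$$\langle\nabla U,s\rangle\le\sigma\,G(N,s),\qquad G(\xi,-hA\xi)\le-\eta h\|\xi\|^2. \tag{3.4}$$

**a** Inside $B_r$, (3.4) gives $\dot U\le-\eta\sigma\|N\|^2\le-\eta U$. So the solution cannot leave $K$, and the estimate follows.

**b** Let $x\in K$, and suppose that $z\in B_r$ solves (3.1). Write $\tilde N=\tilde N(x,z)$ and $s=z-x=-hA(x)\tilde N$. Since $N(z)=J(z)^{-1}J(x)\tilde N$, we have

$$\|N(z)-\tilde N\|\le L\|s\|\|\tilde N\|.$$

Also, $G(\cdot,s)$ has Lipschitz constant at most $2\|s\|$. Convexity of $U$ and (3.4) now give

$$
\begin{aligned}
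U(z)-U(x)&\le\langle\nabla U(z),s\rangle-\tfrac14\|s\|^2\\
&\le\sigma(z)G(\tilde N,s)+\big(2L\sigma(z)\|\tilde N\|-\tfrac14\big)\|s\|^2\\
&\le-\eta h\,U(z).
\end{aligned}
$$

This is the stated estimate, and it shows that $z\in K$.

For existence, consider the set of $h\ge0$ for which (3.1) has a solution in $K$. It contains $0$ and is closed because $K$ is compact. It is also open in $[0,\infty)$: the implicit function theorem continues the solution within the interior of $B_r$, and the estimate puts the continued solution in $K$. Hence the set is all of $[0,\infty)$. □

**Remark**

Part **b** uses no continuity of $M$. The error made by freezing $J^{-1}$ at the old point is absorbed by the dissipation $\frac14\|s\|^2$ of the implicit step, whatever the values of $h$ and $\kappa$.

## §4 The radius of convergence

Lemma 3.2 turns a good approximate potential for $N$ into a lower bound for both radii. A curve of large circulation gives an upper bound. By Lemma 2.5 the two bounds meet.

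### 4.1 Theorem (asymptotics of the convergence radius)

Let $f$ be as in §2. Take either class of preconditioners, with $\varepsilon$ given by (2.2).

**a** If the zero has finite order $k$ and modulus $m$, then

$$R(\kappa)\sim R_E(\kappa)\sim(\varepsilon/m)^{1/k},\qquad\kappa\to\infty.$$

**b** If it has infinite order, then $\kappa^\delta R(\kappa)$ and $\kappa^\delta R_E(\kappa)$ tend to infinity for every $\delta>0$.

**c** If it has infinite order and $f$ is real analytic, then $R$ and $R_E$ have a positive lower bound independent of $\kappa$.

**Proof**

*Lower bound.* Take any representation (2.7) and any $m'>m(P)$. By Lemma 2.5a there is a smooth $\varphi$ with $m'':=\max\|P_T-\nabla_S\varphi\|<m'$. Put

$$W(x)=\|x\|^{k+2}\varphi(x/\|x\|),\qquad W(0)=0.$$

This function is $C^2$, and $W''(0)=0$. Splitting into radial and tangential parts gives

$$P-\nabla W=qx+E,\qquad q=O(\|x\|^k),\qquad\|E\|\le m''\|x\|^{k+1}.$$

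With $U=V+W$ and $\sigma=\rho-q$ we obtain $\sigma N-\nabla U=E+O(\|x\|^{k+2})$. Hence, on a fixed neighbourhood of $0$,

$$\|\nabla U-\sigma N\|\le m'\|x\|^k\sigma\|N\|.$$

For fixed $\eta$ and small $\varepsilon$, Lemma 3.2 therefore applies with $r=((1-\eta)\varepsilon/m')^{1/k}$. Letting first $\kappa\to\infty$, then $\eta\to0$ and $m'\to m(P)$, we find

$$\liminf_{\kappa\to\infty}\ \varepsilon^{-1/k}\min(R,R_E)\ge m(P)^{-1/k}.$$

The right-hand side is $\infty$ if $m(P)=0$. This proves **b** and half of **a**.

*A closed curve.* Let $m=m(P)>0$ and $0<m''<m$. By Lemma 2.5b, after reversing orientation, there is a smooth embedded closed curve $\gamma(s)$ on $S$, of unit speed and length $\ell$, with

$$\oint_\gamma\langle P,dx\rangle=-m'\ell\quad\text{for some } m'>m''.$$

Consequently $\psi'=-m'-\langle P(\gamma),\gamma'\rangle$ has an $\ell$-periodic solution $\psi$. For small $r>0$ define $y(s)=r\tau(r,s)\gamma(s)$ by

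$$V(y(s))=\tfrac12r^2+r^{k+2}\psi(s).$$

After division by $r^2$ this equation is smooth in $(r,\tau,s)$, and at $r=0$ it reduces to $\tau^2=1$. The implicit function theorem gives a smooth solution $\tau$, periodic in $s$, with $\tau(0,s)=1$. Thus $y$ is an embedded closed curve, with

$$y=r\gamma+O(r^2),\qquad y'=r\gamma'+O(r^2).$$

By (2.7),

$$\rho(y)\langle N(y),y'\rangle=r^{k+2}\big(\psi'+\langle P(\gamma),\gamma'\rangle\big)+O(r^{k+3})=-m'r^{k+2}+O(r^{k+3}).$$

The unit vectors $e=N(y)/\|N(y)\|$ and $v=-y'/\|y'\|$ therefore satisfy $\langle e,v\rangle=m'r^k(1+O(r))$. Take $r=(\varepsilon/m'')^{1/k}$. For all large $\kappa$,

$$\varepsilon<\langle e,v\rangle<1\quad\text{along the whole curve}. \tag{4.2}$$

*A preconditioner that follows the curve.* For unit vectors satisfying (4.2) we construct a matrix $A(e,v)$, smooth in $(e,v)$ and admissible for the class, which maps $e$ to a positive multiple of $v$.

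In the general class put $w=v/\langle e,v\rangle-e$, which is orthogonal to $e$, and

$$A=I+we^T-ew^T.$$

Then $Ae=v/\langle e,v\rangle$ and $\langle A\xi,\xi\rangle=\|\xi\|^2$. Moreover $\|A\|=(1+\|w\|^2)^{1/2}=1/\langle e,v\rangle<\kappa$.

In the symmetric class define $\lambda\in(1,\kappa)$ by $2\sqrt\lambda/(1+\lambda)=\langle e,v\rangle$, and put $w=\sqrt\lambda\,v-e$. Then

$$\langle w,e\rangle=\frac{\lambda-1}{\lambda+1},\qquad\|w\|^2=\frac{(\lambda-1)^2}{\lambda+1}.$$

So $A=I+ww^T/\langle w,e\rangle$ has eigenvalues $1$ and $\lambda$, and $Ae=\sqrt\lambda\,v$.

In each class the admissible matrices form a convex set containing $I$. A cutoff in a tubular neighbourhood therefore extends $A(e,v)$ from the curve to a smooth admissible function on $B_{r_0}$. Put $M=-AJ^{-1}$. On the curve, $Mf=-AN$ is a positive multiple of $y'$. Hence the curve is a periodic orbit of (1.2), and $R\le r+O(r^2)$.

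For mixed Euler, take the points $x_i=y(i\ell/\nu)$ with $\nu$ a large integer. Let $e_i$ and $v_i$ be the unit vectors along $\tilde N(x_i,x_{i+1})$ and $x_i-x_{i+1}$. For large $\nu$ they also satisfy (4.2). Using disjoint cutoffs, choose a smooth admissible $A$ with $A(x_i)=A(e_i,v_i)$. Then (1.3) holds for suitable $h_i>0$. Both $x_i$ and $h_i$ are periodic in $i$, so $\sum h_i=\infty$ and $R_E\le r+O(r^2)$.

Letting $\kappa\to\infty$ and then $m''\to m$ completes the proof of **a**.

*The analytic case.* We follow the classical arguments of Poincaré, Lyapunov and Reeb. Let $\omega=\langle N,dx\rangle$. For every $k$, (2.7) gives $\rho\omega=dV+O(\|x\|^{k+1})$ with a smooth remainder. Thus

$$\rho^2\,\omega\wedge d\omega=\rho\omega\wedge d(\rho\omega)=O(\|x\|^{k+1}).$$

By analyticity, $\omega\wedge d\omega=0$.

Write $x=ru$ with $u\in S$, allowing $r$ to take small values of either sign. Then

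$$\omega/r=(1+O(r))\,dr+\langle N(ru),du\rangle,\qquad\langle N(ru),du\rangle=O(r^2).$$

This form is analytic, integrable and nonzero. It defines a foliation transverse to the $r$-lines, and $\{r=0\}$ is a leaf. Fix $u_0\in S$. We claim that for small $t$ the leaf through $(t,u_0)$ is a graph $r=g(t,u)$ over $S$.

For $n\ge3$ this follows from Reeb's stability theorem [9]: a compact simply connected leaf has a neighbourhood consisting of leaves that a tubular projection maps diffeomorphically onto it.

For $n=2$, following the leaf once around the circle gives an analytic return map $\Phi(t)=t+O(t^2)$. In the $x$-plane this arc has length $O(t)$, lies within distance $O(t)$ of $0$, and annihilates $\omega$. Hence $V(\Phi(t)u_0)-V(tu_0)=O(t^{k+2})$, which gives $\Phi(t)=t+O(t^{k+1})$. This holds for every $k$, so $\Phi$ is the identity and the claim follows.

In both cases $g$ is smooth. Also $g(t,u)=t+O(t^2)$, because the leaves have slope $O(r^2)$. Solve $r=g(t,u)$ for $t$ and put $U=t^2/2$. Then

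$$U=\tfrac12r^2+r^3b(r,u)$$

with $b$ smooth. As a function of $x$, $U$ is therefore $C^2$, with $U''(0)=I$. The fields $\nabla U$ and $N$ are parallel, and both equal $x+O(\|x\|^2)$. So $\nabla U=\sigma N$ with $\sigma\to1$ at $0$. Lemma 3.2 now applies with $r=r_1$ for every $\varepsilon$. □

**Remarks**

1. In the general class, the preconditioner that produces the periodic orbit has $\mu[MJ]=-1$ everywhere. It equals Davidenko's choice outside a thin tube.

2. The theorem concerns the worst preconditioner in the class, with no bound on its derivatives. A particular $M$ may have a larger convergence domain.

3. For $n=2$ a finite order is even. Indeed, for odd $k$ the form $\langle P,dx\rangle$ changes sign under $x\mapsto-x$, so its integral around the circle vanishes.

## §5 Computing the constants

Put $\Gamma(u,v)=J^{-1}f''(u,v)$ and

$$T(u,v,w)=\langle u,\Gamma(v,w)\rangle-\langle v,\Gamma(u,w)\rangle.$$

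With $e_j$ an orthonormal basis, split $T$ into a trace $\theta$ and a remainder $D$:

$$\theta(u)=\frac1{n-1}\sum_jT(u,e_j,e_j)=\frac{\langle u,\ J^{-1}\Delta f-\nabla\log|\det J|\rangle}{n-1}, \tag{5.1a}$$

$$D(u,v,w)=T(u,v,w)-\theta(u)\langle v,w\rangle+\theta(v)\langle u,w\rangle. \tag{5.1b}$$

A subscript will denote the point of evaluation. For $n=2$, inserting basis vectors shows that $D\equiv0$, while

$$d\theta=c\,dx_1\wedge dx_2,\qquad c=\operatorname{curl}(J^{-1}\Delta f).$$

Here $\operatorname{curl}Y=\partial_1Y_2-\partial_2Y_1$.

Differentiating $JN=f$ gives $N'u=u-\Gamma(u,N)$. For $\omega=\langle N,dx\rangle$ this yields

$$d\omega=T(\cdot,\cdot,N)=\theta\wedge\omega+D(\cdot,\cdot,N). \tag{5.2}$$

We use the homotopy formula for a 1-form $\beta$ on a ball,

$$\beta=d(H\beta)+\int_0^1t\,(d\beta)_{tx}(x,\cdot)\,dt,\qquad (H\beta)(x)=\int_0^1\beta_{tx}(x)\,dt.$$

Define

$$\rho=e^{-H\theta},\qquad V=H(\rho\omega),\qquad\vartheta=\theta-d(H\theta)=\int_0^1t\,(d\theta)_{tx}(x,\cdot)\,dt.$$

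Then $\vartheta_x(x)=0$ and $d(\rho\omega)=\rho\,(\vartheta\wedge\omega+D(\cdot,\cdot,N))$. Applying the homotopy formula to $\rho\omega$ gives

$$(\rho\omega-dV)_x=\int_0^1t\,\rho(tx)\Big[D_{tx}\big(x,\cdot,N(tx)\big)-\langle N(tx),x\rangle\,\vartheta_{tx}\Big]dt. \tag{5.3}$$

### 5.4 Theorem

**a** For $n\ge3$ the zero has order $1$ if and only if $D_0\ne0$. In that case

$$m=\tfrac12\sup_\gamma\frac1{\ell(\gamma)}\oint_\gamma\langle\Gamma_0(x,x),dx\rangle .$$

**b** For $n=2$ the order is at least $2$. It equals $2$ if and only if $c(0)\ne0$, and then $m=|c(0)|/8$.

**Proof**

**a** We have $N=x+P+O(\|x\|^3)$ with $P=-\frac12\Gamma_0(x,x)$. The exterior derivative of $\langle P,dx\rangle$ is $T_0(\cdot,\cdot,x)$. By Lemma 2.6 and the Poincaré lemma, $m(P)=0$ exactly when this derivative equals $dq\wedge\langle x,dx\rangle$ for some linear $q$. This means

$$T_0(u,v,w)=q(u)\langle v,w\rangle-q(v)\langle u,w\rangle.$$

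Taking the trace forces $q=\theta_0$, so the condition is $D_0=0$. The formula for $m$ is (2.4).

**b** Here $D\equiv0$ and $\vartheta=\frac12c(0)(x_1dx_2-x_2dx_1)+O(\|x\|^2)$. So (5.3) becomes

$$\rho\omega=dV-\tfrac18c(0)\|x\|^2(x_1dx_2-x_2dx_1)+O(\|x\|^4).$$

This is (2.7) with $k=2$ and $m(P)=|c(0)|/8$. □

Together with Theorem 4.1 this proves (1.6). For the symmetric class in the plane, with $c(0)\neq0$, it gives $R\sim R_E\sim4\,|c(0)|^{-1/2}\kappa^{-1/4}$.

Identity (5.3) also gives a bound for the ODE at every value of $\kappa$. In it, only $D$ and $d\theta$ are weighed against $\varepsilon$. The full second derivative enters through a condition that does not involve the preconditioner.

### 5.5 Property

Let $J$ be nonsingular on $B_r$, and let $C_\Gamma$, $C_D$, $C_\theta$ bound the multilinear norms of $\Gamma$, $D$, $d\theta$ there. Suppose that

$$C_\Gamma r\le\tfrac18,\qquad\tfrac12C_Dr+\tfrac15C_\theta r^2\le\varepsilon .$$

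If $M$ is $C^1$ and $A=-MJ$ satisfies (2.3) on $B_r$, then every solution of (1.2) with $\|x_0\|\le\frac23r$ stays in $B_r$ and tends to $0$.

**Proof**

For a unit vector $u$ we have $\frac d{ds}N(su)=u-\Gamma(u,N)$. Gronwall's inequality gives

$$\|N(su)-su\|\le\int_0^s(e^{C_\Gamma t}-1)\,dt\le0.07\,s,\qquad 0\le s\le r.$$

Evaluating (5.1a) in a basis that contains $u$ shows that $\|\theta\|\le2C_\Gamma$. Hence $\rho(x)$ and $\rho(tx)/\rho(x)$ lie in $[e^{-1/4},e^{1/4}]$ for $0\le t\le1$. Also $\|\vartheta_x\|\le\frac12C_\theta\|x\|$. Now (5.3) yields

$$\|\rho N-\nabla V\|\le e^{1/4}\,\frac{1.07}{0.93}\Big(\frac{C_Dr}3+\frac{C_\theta r^2}8\Big)\rho\|N\|\le0.99\,\varepsilon\rho\|N\|.$$

By (2.3), $\dot V\le-0.01\rho\|N\|^2$ in $B_r$. The same bounds give $0.36\|x\|^2\le V\le0.69\|x\|^2$. Since $\frac49\cdot0.69<0.36$, the solution cannot reach the boundary of $B_r$, and $V$ decays exponentially. □

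Finally we vary the right-hand side. Each point $z$ at which $J$ is nonsingular is a regular zero of $f-f(z)$, and so has radii of its own. The intermediate exponents of Theorem 4.1 cannot persist on an open set of such points.

### 5.6 Corollary

Let $J$ be nonsingular on an open set $\Omega$. Exactly one of the following holds.

(i) On a nonempty open subset of $\Omega$ the order is $1$ (if $n\ge3$) or $2$ (if $n=2$).

(ii) At every $z\in\Omega$, both radii have a positive lower bound independent of $\kappa$.

Case (ii) occurs if and only if $D\equiv0$ on $\Omega$ (if $n\ge3$) or $c\equiv0$ on $\Omega$ (if $n=2$).

**Proof**

The quantities $D$, $\theta$ and $c$ do not change when a constant is subtracted from $f$. If $D$, respectively $c$, is nonzero somewhere, then Theorem 5.4 gives (i), and Theorem 4.1 excludes (ii).

Otherwise $D\equiv0$, and we claim that $d\theta\equiv0$. For $n=2$ this is the assumption. For $n\ge3$, differentiating (5.2) gives $d\theta\wedge\omega=0$. This holds with $f$ replaced by $f-a$ for any $a\in\mathbb R^n$, so at a given point $\omega$ can be any covector. Since $n\ge3$, this forces $d\theta=0$.

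Now (5.3), centred at $z$, reads $\rho N=\nabla V$. Lemma 3.2 applies with $r=r_1$ for every $\varepsilon$. This gives (ii), and Theorem 4.1 excludes (i). □

In the plane, $c\equiv0$ says that locally $J^{-1}\Delta f=-\nabla\log\lambda$ for some function $\lambda>0$. Equivalently, both components of $f$ solve one equation $\operatorname{div}(\lambda\nabla f_j)=0$. This is isotropic realizability in the terminology of [1]. In particular, case (ii) holds for every planar harmonic map with nonsingular Jacobian.

### 5.7 Examples

We use the general class.

**1** Rosenbrock's function, as used in [7], is

$$f_1=4ax_1(x_1^2-x_2)+2(x_1-b),\qquad f_2=-2a(x_1^2-x_2),\qquad a,b>0.$$

Its zero is $x^*=(b,b^2)$. One finds

$$J^{-1}\Delta f=\frac{(8ax_1,\ 12ax_1^2+4ax_2-2)}{1+2a(x_1^2-x_2)},\qquad c(x^*)=16ab\,(2-a-4ab^2).$$

For $a=\frac12$, $b=1$ both radii are asymptotic to $(2/\kappa)^{1/2}$. For $a=100$, $b=1$ they are asymptotic to $(99600\,\kappa)^{-1/2}$.

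**2** Let $f=(x_1-x_2x_3,\ x_2+x_1x_3,\ x_3)$. Then $P=x_3(x_2,-x_1,0)$. On $S$ its length is at most $\frac12$. Equality holds on the circle $x_3=1/\sqrt2$, to which $P$ is tangent. Hence $k=1$, $m=\frac12$, and both radii are asymptotic to $2/\kappa$.

**3** Let $f=x+x_2^{k+1}e_1$, so that $N=x-kx_2^{k+1}e_1$. If $n\ge3$, the form $x_2^{k+1}dx_1$ is not closed on $S$. If $n=2$ and $k$ is even, its integral around the circle is nonzero. In both cases the order is $k$. So every finite order occurs for $n\ge3$, and every even order occurs for $n=2$.

## Conclusion

At a regular zero of finite order, the convergence radius guaranteed by (1.4) is determined, to leading order in $\kappa$, by the circulation that remains in the Newton field after gradients and scalar factors have been removed. Mixed Euler attains the same asymptotic radius with no upper bound on the stepsize and no bound on the Lipschitz constant of the preconditioner. For $n\ge3$ the order $1/\kappa$ found by Kramer and Mattheij is exact precisely when $D$ is nonzero at the zero. For smooth planar problems it can always be improved to at least $\kappa^{-1/2}$.

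## References

[1] M. Briane, G.W. Milton, A. Treibergs, Which electric fields are realizable in conducting materials?, arXiv:1301.1613.

[2] G. Contreras, R. Iturriaga, G.P. Paternain, M. Paternain, Lagrangian graphs, minimizing measures and Mañé's critical values, Geom. Funct. Anal. 8 (1998), 788–809.

[3] P. Deuflhard, Newton Methods for Nonlinear Problems, Springer, 2004.

[4] D. Felice, N. Ay, Towards a canonical divergence within information geometry, arXiv:1806.11363.

[5] M. Henmi, R. Kobayashi, Hooke's law in statistical manifolds and divergences, Nagoya Math. J. 159 (2000), 1–24.

[6] L. Hurwicz, M.K. Richter, An integrability condition with applications to utility theory and thermodynamics, J. Math. Econom. 6 (1979), 7–14.

[7] M.E. Kramer, R.M.M. Mattheij, Timestepping for solving nonlinear equations, Report RANA 90-12, Eindhoven University of Technology, 1990.

[8] A. Potschka, Backward step control for Hilbert space problems, arXiv:1608.01863.

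[9] G. Reeb, Sur certaines propriétés topologiques des variétés feuilletées, Hermann, 1952.

[10] V.G. Romanovski, D.S. Shafer, The Center and Cyclicity Problems, Birkhäuser, 2009.

[11] T.J. Ypma, Local convergence of inexact Newton methods, SIAM J. Numer. Anal. 21 (1984), 583–590.
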